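# Caution Without Knowing the Cost: One Nearly Least Risky Policy for Every Occupancy Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The occupancy measure of a policy in a Markov decision process determines its expected costs but not their tails. We show that it determines the *best attainable* tails up to a polylogarithmic factor, and that one policy attains them for all costs at once. For every occupancy measure we construct a policy with exactly that occupancy. For every nonnegative cost, its conditional value at risk is within a polylogarithmic factor of that of any other policy with the same occupancy. The construction takes polynomial time and never sees a cost. It also needs no model. From $\tilde O(|\mathcal S||\mathcal A|/\epsilon^2)$ episodes of an arbitrary history-dependent policy, for small $\epsilon$, it matches all normalized expected returns and inherits all tail bounds, up to the same factor and error $\epsilon$. That many episodes are needed for the expected returns alone. Some polylogarithmic loss is unavoidable, while the usual stationary policy can lose the square root of the horizon.

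## 1 Introduction

In reinforcement learning (RL), the expected return of a policy is linear in its occupancy measure, the vector of expected visits to each state-action pair. Every occupancy measure is realized by a stationary policy (Derman and Strauch, 1966; Altman, 1999). These two facts reduce risk-neutral control to linear programming.

Zhang, Bedi, Wang and Koppel (2020) proposed to treat risk in the same way. They penalize a function of the occupancy measure, called *caution*, and normalize the optimizer into a stationary policy. For convex cautions this gives polynomial running time and a sample complexity nearly linear in $|\mathcal S||\mathcal A|$. But an occupancy measure is an average over episodes, whereas harm occurs within one episode (Mutti et al., 2022). Two policies with the same caution can have very different tails.

Methods that control tails directly are built around the cost in question. Conditional value at risk (CVaR) is optimized by adding the accumulated cost to the state (Bäuerle and Ott, 2011). Related augmentations handle a constant number of constraints (McMahan, 2025). For many listed costs and deterministic dynamics, Li et al. (2024) and Makarychev et al. (2024) obtain polylogarithmic approximations in quasi-polynomial time. Rohwedder and Zenklusen (2026) obtain related guarantees for a given submodular reward under stochastic dynamics. In imitation learning, Lazzati and Metelli (2025) match return distributions efficiently for a known reward. Their result for unknown rewards uses the dynamics and an optimization oracle.

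We ask whether the occupancy measure alone suffices. Can one policy, chosen before any cost is specified, be nearly as safe as every policy tailored to a cost? We prove that it can. In particular, we:

- define a convex caution that lower bounds the expected budget overrun of every policy with a given occupancy (Sec. 3);
- construct, in polynomial time and from the occupancy and dynamics alone, a policy that meets this bound for all costs and budgets, after inflating the budget by a polylogarithmic factor (Secs. 4 and 5.1);
- learn such a policy from episodes, with unknown dynamics, at the sample complexity of matching expected returns (Sec. 5.2);
- show that polylogarithmic inflation and this sample complexity are both necessary (Sec. 5.3).

The construction draws on several earlier ideas. Memory that suppresses diffusion appears in lifted Markov chains (Chen et al., 1999) and unpredictable paths (Benjamini et al., 1998). One solution for all demands is the theme of oblivious routing (Räcke, 2002). Our random projection step is modeled on the cut-matching game (Khandekar et al., 2009), and our level-set arguments on Maz'ya's capacitary method.

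## 2 Preliminaries

### 2.1 Terminating Markov Decision Process

The sets $\mathcal S$ and $\mathcal A$ are finite. Playing a pair $e=(s,a)$ leads to a state drawn from $P(\cdot|e)$ on $\mathcal S\cup\{\bot\}$, where $\bot$ ends the episode. Episodes start at a state $\top\in\mathcal S$ that is never re-entered, so an initial distribution is simply the first transition. Write $\mathcal S^\circ=\mathcal S\setminus\{\top\}$. Policies may be randomized and history-dependent.

From any state and under any policy, the expected number of remaining plays is at most $H$. The expected number of plays of any single pair is at most $\kappa$, with $1\le\kappa\le H$. A finite-horizon problem, with time in the state, has $\kappa=1$. A discounted problem stops with probability $1-\gamma$ per step and has $H=1+(1-\gamma)^{-1}$.

Let $Y$ count the plays of one pair. Expanding $Y^k$ over ordered times and conditioning successively gives
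$$\mathbb E Y^k\le k!\,\kappa^{k-1}\,\mathbb EY. \tag{2.1}$$
The same bound holds for the episode length, with $H$ in place of $\kappa$.

The occupancy $\lambda^\pi(e)$ is the expected number of plays of $e$, and $\Pi(\lambda)=\{\pi:\lambda^\pi=\lambda\}$. A cost is any $c:\mathcal S\times\mathcal A\to[0,\infty)$. Its total over an episode is $C=\sum_t c(e_t)$.

### 2.2 Flow Equations and Duality

All functions of the state vanish at $\bot$. A function is *grounded* if it also vanishes at $\top$. Define
$$\partial x(s)=\sum_a x(s,a)-(P^\top x)(s),\qquad \nabla u(s,a)=u(s)-(Pu)(s,a),$$
so that $\langle\partial x,u\rangle=\langle x,\nabla u\rangle$.

We call $(P,\lambda)$ a *flow model* if $\lambda\ge0$, $\partial\lambda=\mathbf 1_\top$, and every state of positive mass can reach $\bot$ through pairs of positive mass. Every occupancy measure gives a flow model. For $U\subseteq\mathcal S^\circ$, put
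$$\mathrm{TV}(u)=\langle\lambda,|\nabla u|\rangle,\qquad \mathrm{cut}(U)=\min\{\mathrm{TV}(u):u\text{ grounded},\ u\ge\mathbf 1_U\}.$$
A grounded $u$ has $\langle\lambda,\nabla u\rangle=0$, and hence
$$\mathrm{TV}(u)=2\langle\lambda,(\nabla u)_+\rangle=2\langle\lambda,(\nabla u)_-\rangle. \tag{2.2}$$
Replacing $u$ by $\min(u,1)$ cannot increase $(\nabla u)_-$, so the minimizer can be taken in $[0,1]$. Also $\mathrm{cut}(U)\le\mathrm{TV}(\mathbf 1_{\mathcal S^\circ})\le2$.

## 3 Pathwise Risk as a Caution

### 3.1 Problem Formulation

We measure risk by the expected overrun $\mathbb E(C-B)_+$ of a budget $B>0$. Overruns determine CVaR through the formula of Rockafellar and Uryasev (2002):
$$\mathrm{CVaR}_p(C)=\inf_{B>0}\{B+p^{-1}\mathbb E(C-B)_+\}. \tag{3.1}$$
Define the *overrun caution*
$$\rho_{c,B}(\lambda)=\min_{y,z\ge0}\big\{\langle c,\lambda\rangle-\|z\|_1:\ z\le c\lambda,\ \ y+z\le B\lambda,\ \ \partial y=P^\top z\big\}, \tag{3.2}$$
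where products are entrywise. Here $z$ is the cost paid within budget, and $y$ is the past cost carried by the flow. The program is jointly linear in $(\lambda,y,z)$, so $\rho_{c,B}$ is convex.

**Proposition 3.1.** *Every $\pi\in\Pi(\lambda)$ satisfies $\rho_{c,B}(\lambda)\le\mathbb E^\pi(C-B)_+$.*

The proof is in Appendix A. Our goal is a converse that uses the same policy for every $c$ and $B$.

### 3.2 Examples

**Example 3.1 (Normalization can be unsafe).** Start uniformly on the cycle $\mathbb Z_h$ and take $h$ steps of $\pm1$, with time in the state. Let $C_i$ count the plays at position $i$. Choosing a random direction and keeping it gives $C_i=1$ for all $i$.

Normalizing this policy's occupancy gives the simple random walk, which visits $O(\sqrt h)$ positions in expectation. By symmetry it has $\mathbb E\min(C_i,\alpha)=O(\alpha/\sqrt h)$. Thus $\mathbb E(C_i-\alpha)_+\ge1-O(\alpha/\sqrt h)$.

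**Example 3.2 (Peak risk along the path).** Suppose we maximize $\langle r,\lambda^\pi\rangle$ subject to $\mathbb E^\pi(C_j-B_j)_+\le d_j$ for many costs $c_j$. The constraints $\rho_{c_j,B_j}(\lambda)\le d_j$ give a linear relaxation. A converse to Proposition 3.1 turns its solution into a policy with no loss of reward.

**Example 3.3 (Demonstrations).** A demonstrator may respect budgets that were never written down. Copying its action frequencies can violate them, as in Example 3.1. There is no list of costs to optimize against, so the learner needs a policy that works for all of them.

## 4 A Recursive Policy

Fix a flow model $(P,\lambda)$ and a number $N=2^\ell\ge(2|\mathcal S||\mathcal A|\|\lambda\|_1)^4$. A *perturbation* is a vector $\delta$ with $|\delta|\le\lambda/4$. The flow $\lambda+\delta$ need not be conserved. Its sources and sinks are
$$\mathrm{in}_\delta=(\partial(\lambda+\delta))_+,\qquad \mathrm{out}_\delta=(\partial(\lambda+\delta))_-.$$
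We treat each perturbed flow as a subroutine, called at its sources and returning at its sinks. Let $\nu_0,\dots,\nu_{\ell-1}$ be finitely supported distributions on perturbations, each symmetric under $\delta\mapsto-\delta$.

> **Algorithm 1: Routine$(k,\delta)$**
>
> Repeat until the routine returns or the episode ends. At the current state $s$, select an option with probability proportional to its weight.
>
> - **Play** $a$: weight $(\lambda/2+\delta)(s,a)$ if $k\ge1$, and $(\lambda+\delta)(s,a)$ if $k=0$.
> - **Call** Routine$(k-1,\delta')$, if $k\ge1$: weight $\frac12\nu_{k-1}(\delta')\,\mathrm{in}_{\delta'}(s)$.
> - **Return**: weight $\mathrm{out}_\delta(s)$.
>
> At a state of zero mass, play a fixed action.

The policy $\hat\pi$ is Routine$(\ell,0)$, which never returns. No routine can return at the state where it was called, so at most $2\ell$ calls and returns separate two plays.

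**Lemma 4.1.** *Start Routine$(k,\delta)$ from the measure $\mathrm{in}_\delta$. The expected number of times it selects an option at a state equals the weight of that option. Its occupancy, including subcalls, is $\lambda+\delta$. In particular, $\hat\pi$ has occupancy $\lambda$.*

The proof is in Appendix B. It remains to choose the $\nu_k$.

Let $K_{k,\delta}(s,s')$ be $\mathrm{in}_\delta(s)$ times the probability that Routine$(k,\delta)$, called at $s$, ends at $s'\in\mathcal S\cup\{\bot\}$. Put $K_k=\sum_\delta\nu_k(\delta)K_{k,\delta}$, and for any nonnegative array $K$ let
$$\mathcal E_K(f)=\sum_{s,s'}K(s,s')\,(f(s)-f(s'))^2.$$
A *test* is a pair $(U,f)$ with $U\subseteq\mathcal S^\circ$, $f$ grounded and $\mathbf 1_U\le f\le1$.

**Lemma 4.2.** *There is $\Gamma=O(\ell^{4.5})$ with the following property. Given $\nu_0,\dots,\nu_{k-1}$, a randomized algorithm finds a symmetric $\nu_k$ with $N^{O(1)}$ atoms such that, with probability at least $1-N^{-2}$,*
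$$\mathrm{cut}(U)\le\Gamma\big(\mathcal E_{K_k}(f)+|\mathcal S|/N\big)\quad\text{for every test }(U,f). \tag{4.1}$$
*Its running time is polynomial in $N$ and the input length.*

The proof is in Appendix C. Informally, calls move the agent across the boundary of every set almost as often as any control could.

> **Algorithm 2: Cost-oblivious construction**
>
> **Input:** a flow model $(P,\lambda)$ and $N=2^\ell$.
>
> For $k=0,\dots,\ell-1$, compute $\nu_k$ by Lemma 4.2.
>
> **Output:** $\hat\pi=$ Routine$(\ell,0)$.

The policy remembers only its call stack, which takes $O(\log^2N)$ bits.

## 5 Risk Analysis

A *stack* of level $k$ is a sequence $\omega=(\delta_\ell=0,\delta_{\ell-1},\dots,\delta_k)$. Its weight is $w_\omega=\prod_{i=k}^{\ell-1}\frac12\nu_i(\delta_i)$. The weights at level $k$ sum to $2^{k-\ell}$, so $\sum_\omega w_\omega\le2$.

The *configurations* $\chi=(s,\omega)$ form a Markov chain $X_t$, with one step per selected option, started at $\chi_0=(\top,(0))$. A subscript $\omega$ restricts a set or function of configurations to the stack $\omega$.

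**Lemma 5.1.** *Suppose (4.1) holds at all levels. For every set $\mathcal U$ of configurations with states in $\mathcal S^\circ$,*
$$\sum_\omega w_\omega\,\mathrm{cut}(\mathcal U_\omega)\le6\ell\Gamma\;\mathbb P(X\text{ hits }\mathcal U)+O(N^{-1/2}).$$

The proof is in Appendix D. Note that the losses at different levels add rather than multiply. From now on,
$$\alpha=768\,\ell^3\Gamma=O(\log^{7.5}N),$$
and $c_0$ is a sufficiently large absolute constant.

### 5.1 The Case of a Known Model

**Theorem 5.2 (One policy for all costs).** *Let $\lambda$ be an occupancy measure and $\epsilon\in(0,1)$. Let $N$ be the least power of two above $(c_0|\mathcal S||\mathcal A|H/\epsilon)^4$. Algorithm 2 outputs $\hat\pi\in\Pi(\lambda)$ in time polynomial in $N$ and the input length. With probability at least $1-1/N$, simultaneously for all $c\ge0$, $B>0$ and $\pi\in\Pi(\lambda)$,*
$$\mathbb E^{\hat\pi}(C-\alpha B)_+\ \le\ \rho_{c,B}(\lambda)+\epsilon B\ \le\ \mathbb E^\pi(C-B)_++\epsilon B. \tag{5.1}$$

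The proof is in Appendix E.

**Corollary 5.3.** *Under (5.1), for all $\pi\in\Pi(\lambda)$, all costs, all levels $p\in[\epsilon,1]$ and all sets $U\subseteq\mathcal S$,*
$$\mathrm{CVaR}^{\hat\pi}_p(C)\le(\alpha+1)\,\mathrm{CVaR}^\pi_p(C),\qquad \mathbb P^{\hat\pi}(\text{visit }U)\ge\frac{\mathbb P^\pi(\text{visit }U)-\epsilon}{\alpha}.$$

The first bound follows by inserting (5.1) into (3.1). For the second, take $c=\mathbf 1_U$ and $B=1$, and subtract (5.1) from the common mean of $C$.

### 5.2 Extension to Unknown Dynamics

Now we observe only $n$ independent episodes of an unknown policy with occupancy $\lambda$. Let $\hat\lambda$ be the visit counts divided by $n$. Let $\hat P$ be the empirical kernel, with unseen pairs sent to $\bot$. Complete episodes conserve flow, so $(\hat P,\hat\lambda)$ is a flow model. We run Algorithm 2 on it and deploy the output in the true process.

**Theorem 5.4 (Learning from episodes).** *Let $\epsilon,\eta\in(0,1)$, and let $N$ be the least power of two above $(8|\mathcal S||\mathcal A|nH/\eta)^4$. Suppose*
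$$n\ge c_0\,|\mathcal S||\mathcal A|\Big(\frac1{\epsilon^2}+\frac\kappa\epsilon\Big)\log N.$$
*With probability at least $1-\eta$, the algorithm runs in time $N^{O(1)}$ and its output satisfies*
$$\|\lambda^{\hat\pi}-\lambda\|_1\le\epsilon H \tag{5.2}$$
*and, simultaneously for all $c\ge0$, $B,B'>0$ and $\pi\in\Pi(\lambda)$,*
$$\mathbb E^{\hat\pi}\min\{(C-\alpha B)_+,B'\}\le8\,\mathbb E^\pi(C-B)_++\epsilon B'. \tag{5.3}$$

The proof is in Appendix F. The cap $B'$ is needed because unseen events can carry arbitrarily large costs.

Taking $\pi$ to be the demonstrator resolves Example 3.3. Whenever it keeps a cost below $B$ almost surely, letting $B'\to0$ gives $\mathbb P^{\hat\pi}(C>\alpha B)\le\epsilon$. Whenever it has $\mathrm{CVaR}_p(C)\le B$, taking $B'=16B$ gives $\mathbb P^{\hat\pi}(C>(\alpha+16)B)\le p/2+\epsilon$.

The comparison also covers policies much safer than the one that produced the data. The theorem can therefore be applied to the output of any cautious or risk-neutral solver. In the discounted case, preserving all returns with rewards in $[0,1]$ to accuracy $\varepsilon\le1$ takes
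$$\tilde O\big(|\mathcal S||\mathcal A|(1-\gamma)^{-3}\varepsilon^{-2}\big)$$
transitions in expectation. This is the risk-neutral minimax rate (Azar et al., 2013), and is smaller than the sample bound of Zhang et al. (2020) by a factor of order $(1-\gamma)^{-1}$, up to logarithms.

### 5.3 Lower Bounds

**Proposition 5.5.**

1. *There are arbitrarily large instances in which any policy satisfying (5.1) for all costs, with $\epsilon=1/2$, requires $\alpha=\Omega\big(\sqrt{\log|\mathcal S|/\log\log|\mathcal S|}\big)$.*
2. *For every discount factor, even $|\mathcal A|$ and $\epsilon\le1/40$, achieving (5.2) with probability above $3/4$ requires $n=\Omega(|\mathcal S||\mathcal A|/\epsilon^2)$ episodes, even if $P$ is known.*

The proof is in Appendix G. For $\epsilon\le\min(1/\kappa,1/40)$, the sample size in Theorem 5.4 is thus optimal up to the factor $\log N$.

## 6 Conclusions

Up to polylogarithmic inflation of budgets, the least pathwise risk compatible with an occupancy measure is a convex caution. One efficiently computable policy attains it for every cost, and learning that policy takes essentially no more data than learning expected returns. The right exponent of the logarithm lies between $1/2$ and $7.5$ and remains open. Our results require nonnegative costs, and the running time is polynomial in $H$ rather than $\log H$.

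---

# Supplementary Material

## A Proof of Proposition 3.1

Let $G_t=\min\{B,\sum_{i<t}c(e_i)\}$, and set
$$y(e)=\mathbb E^\pi\sum_tG_t\mathbf 1\{e_t=e\},\qquad z(e)=\mathbb E^\pi\sum_t(G_{t+1}-G_t)\mathbf 1\{e_t=e\}.$$
Then $z\le c\lambda$ and $y+z\le B\lambda$. Since $G_0=0$ and $G_{t+1}$ is known before $s_{t+1}$ is drawn, $\sum_ay(s,a)=(P^\top(y+z))(s)$. So $(y,z)$ is feasible in (3.2). Finally, $\|z\|_1=\mathbb E^\pi\min(C,B)$. ∎

## B Proof of Lemma 4.1

We use induction on $k$. Let $y$ denote the play weights and $Z(s)$ the total weight at $s$. For $k\ge1$, symmetry gives
$$y+\tfrac12\sum_{\delta'}\nu_{k-1}(\delta')(\lambda+\delta')=\lambda+\delta. \tag{B.1}$$
Applying $\partial$ and rearranging,
$$Z=\mathrm{in}_\delta+P^\top y+\tfrac12\sum_{\delta'}\nu_{k-1}(\delta')\,\mathrm{out}_{\delta'}. \tag{B.2}$$
For $k=0$ both identities hold without the sums.

By induction, calls started from $\mathrm{in}_{\delta'}$ return with measure $\mathrm{out}_{\delta'}$. Hence (B.2) is the balance equation for the Markov chain of states at which the routine makes its own selections. This chain is transient, because $y\ge\lambda/4$ gives a path to $\bot$ from every state of positive mass. The equation therefore has a unique solution, and $Z$ is the expected number of selections. The occupancy claim follows from (B.1). ∎

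By downward induction on the level, the stack $\omega=(0,\dots,\delta_k)$ is entered with measure $w_\omega\mathrm{in}_{\delta_k}$. We record two consequences.

- **(B1)** The expected play counts under the stack $\omega$ lie between $w_\omega\lambda/4$ and $2w_\omega\lambda$.
- **(B2)** For $k\ge1$, the start and end states of calls made from $\omega$ have joint measure $\frac12w_\omega K_{k-1}$.

## C Proof of Lemma 4.2

Write $K_\delta=K_{k,\delta}$, and define
$$\mathcal E^+_K(f)=\mathcal E_K(f)+\|f\|_2^2/N,\qquad \sigma=\sqrt{8\ell},\qquad \beta=\big(200\,\ell(\ell+1)\sigma^3\big)^{-1}.$$
For vector-valued functions, $\mathcal E$ and $\mathcal E^+$ are summed over coordinates. Unmarked norms are Euclidean. We say that an array $M\ge0$ *passes* the test $(U,f)$ if $\mathcal E^+_M(f)\ge\beta\,\mathrm{cut}(U)$.

The proof rests on two lemmas.

**Lemma C.1.** *Given tests $(U_j,f_j)$ and weights $p_j\ge0$, one can find in randomized polynomial time a perturbation $\delta$ with*
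$$\sum_jp_j\,\mathcal E^+_{K_\delta}(f_j)\ge\beta\sum_jp_j\,\mathrm{cut}(U_j).$$

**Lemma C.2.** *Given $M\ge0$, one can compute at most $|\mathcal S|(\ell+1)$ tests such that, if $M$ passes them, then*
$$\mathrm{cut}(U)\le(2\ell/\beta)\,\mathcal E^+_M(f)\quad\text{for every test }(U,f). \tag{C.1}$$

We combine them by Blackwell's (1956) approachability argument with approximate separation, in the manner of Carr and Vempala (2002) and Kakade et al. (2009).

Call $M$ *accepted* if it passes its own tests from Lemma C.2. The array with all entries equal to $2$ is accepted, since $\mathrm{cut}\le2$. We generate accepted arrays $M_t$ and perturbations $\delta_t$.

Let $E_t=\sum_{i\le t}(M_i-K_{\delta_i})$ and $\zeta=N^{-4}$. In round $t$, let $v$ be $(E_{t-1})_+$ scaled to unit norm, or zero if it vanishes. Put $d=v+\zeta\mathbf 1$.

Minimize $\langle d,M\rangle$ over $M\ge0$ by the ellipsoid method. Cut with a failed test when there is one, and with the objective otherwise. Because $d\ge\zeta$, the search can be confined to a box of side $N^{O(1)}$. Let $M_t$ be the best accepted point, starting from the constant array above.

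After polynomially many steps, the linear program containing only the tests encountered has value at least $\langle d,M_t\rangle-\zeta$. Otherwise its feasible set, which is closed upward, would leave a cube of inverse-polynomial side inside the final ellipsoid. Duality gives weights $p_j\ge0$ with
$$\sum_jp_j(f_j(s)-f_j(s'))^2\le d(s,s'),\qquad \sum_jp_j\Big(\beta\,\mathrm{cut}(U_j)-\frac{\|f_j\|^2}N\Big)\ge\langle d,M_t\rangle-\zeta.$$
Lemma C.1 now yields $\delta_t$ with $\langle d,K_{\delta_t}\rangle\ge\langle d,M_t\rangle-\zeta$. Since $\|K_\delta\|_1\le\frac54\|\lambda\|_1$, we obtain $\langle v,M_t-K_{\delta_t}\rangle\le N^{-3}$.

Let $W=N^{O(1)}$ bound $\|M_t-K_{\delta_t}\|$. Then $a_t=\|(E_t)_+\|$ satisfies
$$a_t^2\le a_{t-1}^2+2N^{-3}a_{t-1}+W^2,$$
so $a_t\le N^{-3}t+W\sqrt t$. After $N^{O(1)}$ rounds, the averages satisfy $\|(\bar M-\bar K)_+\|_1\le1/N$.

Inequality (C.1) is affine in $M$, so it holds for $\bar M$. Let $\nu_k$ be uniform on the list of all $\pm\delta_t$. Then $\bar K\le2K_k$, and (4.1) follows with $\Gamma=4\ell/\beta$. ∎

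### C.1 Proof of Lemma C.1

Let $F=(\sqrt{p_j}f_j)_j$ and $R=\max_s\|F(s)\|$. We may assume $R>0$. For $r>0$, define
$$a(r)=\min\Big\{\sum_e\lambda(e)\|\nabla\Psi(e)\|:\ \Psi\text{ grounded},\ \|\Psi(s)-F(s)\|\le r\ \text{ for all }s\Big\}.$$

**Step 1. Bounding the cuts.** Let $r_i=2^{-i}R$ for $0\le i\le\ell$, and let $\Psi_i$ attain $a(r_i)$, with $\Psi_0=0$. Set $\Psi_{\ell+1}=F$ and $D^i=\Psi_i-\Psi_{i-1}$.

For a grounded scalar function $D$, Jensen's inequality gives $\nabla(D^2)\le2D\,\nabla D$. By (2.2) and Cauchy–Schwarz,
$$\sum_j\mathrm{TV}\big((D^i_j)^2\big)\le4\sum_{s,a}\lambda(s,a)\,\|D^i(s)\|\,\|\nabla D^i(s,a)\|.$$
For $i\le\ell$ the right side is at most $4\cdot3r_i\cdot2a(r_i)$. For $i=\ell+1$ it is at most $8\|\lambda\|_1r_\ell^2\le R^2/N$.

Moreover, $(\ell+1)\sum_i(D_j^i)^2\ge p_jf_j^2\ge p_j\mathbf 1_{U_j}$. Choosing $r$ among $r_1,\dots,r_\ell$ to maximize $r\,a(r)$, we get
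$$\sum_jp_j\,\mathrm{cut}(U_j)\le(\ell+1)\big(24\,\ell\,r\,a(r)+R^2/N\big). \tag{C.2}$$

**Step 2. Energy of a routine.** By Lemma 4.1, every grounded $\phi$ satisfies
$$\sum_{s,s'}K_\delta(s,s')(\phi(s)-\phi(s'))=\langle\partial\delta,\phi\rangle.$$
The mass of $K_\delta$ off the pair $(\top,\bot)$ is at most $\sum_{s\in\mathcal S^\circ}|\partial\delta(s)|$. Applying $t^2\ge2rt-r^2$ on those pairs gives
$$\mathcal E_{K_\delta}(\phi)\ge2r\langle\partial\delta,\phi\rangle-r^2\sum_{s\in\mathcal S^\circ}|\partial\delta(s)|. \tag{C.3}$$
This holds however the lower levels match sources to sinks.

**Step 3. Random projection.** By the minimax theorem there is a vector-valued $\Delta$ with $\|\Delta(e)\|\le\lambda(e)$ such that
$$a(r)=\sum_{s\in\mathcal S^\circ}\langle b(s),F(s)\rangle-rV,\qquad\text{where } b=\partial\Delta,\quad V=\sum_{s\in\mathcal S^\circ}\|b(s)\|.$$
Draw a standard Gaussian vector $g$, and let $\phi=\langle g,F\rangle$. Let $G$ be the event that, for all $e,s,s'$,
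$$|\langle g,\Delta(e)\rangle|\le\sigma\lambda(e),\qquad |\phi(s)-\phi(s')|\le\sigma\|F(s)-F(s')\|.$$
A union bound gives $\mathbb P(G^c)\le2N^{-4}$. Set $\delta=\langle g,\Delta\rangle/(4\sigma)$ on $G$, and $\delta=0$ otherwise. On $G$, (C.3) gives
$$\sigma^2\mathcal E_{K_\delta}(F)\ge\mathcal E_{K_\delta}(\phi)\ge\frac{rY}{2\sigma},\qquad Y=\sum_{s\in\mathcal S^\circ}\Big(\langle g,b(s)\rangle\phi(s)-\frac r2|\langle g,b(s)\rangle|\Big).$$
Since $\mathbb E[\langle g,b\rangle^2\langle g,F\rangle^2]\le3\|b\|^2\|F\|^2$ and $r\ge R/N$,
$$\mathbb E[Y\mathbf 1_G]\ge a(r)+rV-\sqrt{3\,\mathbb P(G^c)}\,RV-rV/2\ge a(r).$$
Hence $\mathbb E\,\mathcal E^+_{K_\delta}(F)\ge r\,a(r)/(2\sigma^3)+R^2/N$. By (C.2), this is at least $4\beta\sum_jp_j\,\mathrm{cut}(U_j)$.

**Step 4. Computation.** We always have $R^2/N\le\mathcal E^+_{K_\delta}(F)\le NR^2$. So each draw attains half the mean with probability at least $1/(2N^2)$. We keep the best of polynomially many draws.

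The vector $\Delta$ solves a second-order cone program. The array $K_\delta$ is estimated by simulating calls in the flow model, and a call started from normalized $\mathrm{in}_\delta$ makes at most $2\|\lambda\|_1$ plays on average. Accuracy $N^{-O(1)}$ suffices for these computations and for rounding $\delta/\lambda$ toward zero. The errors are absorbed by the remaining factor of two and the term $R^2/N$. The same estimates of $K_\delta$ serve in the updates of $E_t$, adding $N^{-O(1)}$ to the final error. All failure probabilities can be made exponentially small in $N$. ∎

### C.2 Proof of Lemma C.2

Let $L$ be the matrix of the form $\mathcal E^+_M$ on $\mathbb R^{\mathcal S^\circ}$. Its off-diagonal entries are nonpositive and $L\succeq I/N$. Therefore $g_s=L^{-1}\mathbf 1_s$ has entries in $[0,N]$. The tests are
$$\big(\{g_s\ge t\},\ \min(g_s/t,1)\big),\qquad s\in\mathcal S^\circ,\quad t\in\{1,2,4,\dots,N\}.$$
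Comparing term by term, $\mathcal E^+_M(\min(g_s,t))\le\langle\min(g_s,t),Lg_s\rangle\le t$. So if $M$ passes, $\mathrm{cut}(\{g_s\ge t\})\le1/(\beta t)$.

Since $g_s\le\mathbf 1_{\mathcal S^\circ}+\sum_tt\,\mathbf 1_{\{g_s\ge t\}}$, there is a grounded $u_s\ge g_s$ with
$$\mathrm{TV}(u_s)\le2+(\ell+1)/\beta\le2\ell/\beta.$$

Now take any test $(U,f)$. Let $f_U$ minimize $\mathcal E^+_M$ subject to $f_U\ge1$ on $U$. The optimality conditions give $Lf_U=\mu\ge0$ and $\|\mu\|_1=\mathcal E^+_M(f_U)\le\mathcal E^+_M(f)$. Then
$$\sum_s\mu(s)u_s\ge\sum_s\mu(s)g_s=f_U\ge\mathbf 1_U,$$
and (C.1) follows by subadditivity of $\mathrm{TV}$. ∎

## D Proof of Lemma 5.1

Let $h(\chi)$ be the probability of hitting $\mathcal U$ from $\chi$. Then $1-h(X_t)$ is a nonnegative submartingale. Along any increasing stopping times $\tau_i$,
$$\mathbb E\sum_i\big(h(X_{\tau_{i+1}})-h(X_{\tau_i})\big)^2\le1-(1-h(\chi_0))^2\le2h(\chi_0). \tag{D.1}$$
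Let $f$ equal $h$, except that $f=0$ at the state $\top$. Each $(\mathcal U_\omega,f_\omega)$ is a test.

Fix a level $k\ge1$. The calls made from this level occupy disjoint intervals bounded by stopping times. By (D.1), the squared changes of $f$ over calls not starting at $\top$ have expected sum at most $2h(\chi_0)$. At most one call starts at $\top$, and optional stopping bounds its contribution by $h(\chi_0)$. By (B2),
$$\sum_{\omega\text{ of level }k}w_\omega\,\mathcal E_{K_{k-1}}(f_\omega)\le6h(\chi_0).$$
Apply (4.1) and sum over $k$. The additive terms total at most $2\Gamma|\mathcal S|/N=O(N^{-1/2})$. Level zero contributes at most $2/N$, since its weights sum to $1/N$ and $\mathrm{cut}\le2$. ∎

## E Proof of Theorem 5.2

We give an argument that also covers Theorem 5.4. Let $(P,\lambda)$ be the true model and $(\hat P,\hat\lambda)$ the flow model given to Algorithm 2. From here on, $\mathrm{TV}$ and $\mathrm{cut}$ refer to the latter. We assume (4.1) at all levels, which holds with probability at least $1-1/N$.

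Suppose that, for some $\iota\ge0$ and all $v:\mathcal S\to[0,1]$,
$$\mathrm{err}(v):=\langle\hat\lambda,|(P-\hat P)v|\rangle\le\sqrt{\iota\,\hat Q(v)}+\iota,\qquad \hat Q(v):=\langle\hat\lambda,\mathrm{Var}_{\hat P}\,v\rangle, \tag{E.1}$$
$$\|(\hat\lambda-2\lambda)_+\|_1\le\kappa\iota,\qquad\|(\lambda-2\hat\lambda)_+\|_1\le\kappa\iota. \tag{E.2}$$
For a known model these hold with $\iota=0$.

**Step 1. Comparing the two chains.** Let $\Lambda(\chi)$ be the expected number of visits to $\chi$ under $\hat P$. For $f$ from configurations to $[0,1]$, with $f(\bot)=0$, put
$$\mathcal Df(\chi)=f(\chi)-\mathbb E_\chi f(X_1),\qquad T(f)=\langle\Lambda,|\mathcal Df|\rangle,$$
using the true kernel. Define $\hat{\mathcal D}$ and $\hat T$ in the same way using $\hat P$. Telescoping from the start, and from the first time $f$ exceeds $t$, gives
$$f(\chi_0)=\langle\Lambda,\hat{\mathcal D}f\rangle\le\hat T(f),\qquad \hat{\mathbb P}\big(\max_i f(X_i)>t\big)\le\hat T(f)/t. \tag{E.3}$$
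Since $\langle\Lambda,\hat{\mathcal D}(f^2)\rangle\ge0$,
$$\sum_\chi\Lambda(\chi)\,\widehat{\mathrm{Var}}_\chi f(X_1)\le\sum_\chi\Lambda(\chi)\big(f(\chi)^2-(\hat{\mathbb E}_\chi f(X_1))^2\big)\le2\hat T(f).$$
The law of total variance and (B1) then give $\sum_\omega w_\omega\hat Q(f_\omega)\le8\hat T(f)$.

The two chains differ only in the outcomes of plays. By (B1), (E.1) and Cauchy–Schwarz,
$$\langle\Lambda,|\mathcal Df-\hat{\mathcal D}f|\rangle\le8\sqrt{\iota\hat T(f)}+4\iota,\qquad\text{and so}\qquad\hat T(f)\le2T(f)+72\iota. \tag{E.4}$$
No union bound over stacks is needed, because (E.1) holds for all $v$.

**Step 2. Splitting the cost.** Let $(y,z)$ solve (3.2) in the true model. Put $c'=z/(B\lambda)\in[0,1]$, with $c'=0$ where $\lambda=0$. Put $c''=c-Bc'\ge0$. Then $C=BC'+C''$ and $\langle\lambda,c''\rangle=\rho_{c,B}(\lambda)$.

For grounded $u$ with values in $[0,1]$,
$$\langle\lambda c',Pu\rangle=B^{-1}\langle y,u-Pu\rangle\le\langle\lambda,|u-Pu|\rangle.$$
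Let $q=P^\top(\hat\lambda c')$. Using (E.2) twice,
$$\langle q,u\rangle\le4\big(\mathrm{TV}(u)+\mathrm{err}(u)\big)+3\kappa\iota.$$
Flow conservation gives $\hat Q(u)=\langle\hat\lambda,u^2-(\hat Pu)^2\rangle\le2\,\mathrm{TV}(u)$. Hence $\mathrm{err}(u)\le\mathrm{TV}(u)+2\iota$, and
$$q(U)\le8\,\mathrm{cut}(U)+11\kappa\iota\qquad\text{for all }U\subseteq\mathcal S^\circ. \tag{E.5}$$

**Step 3. The tail of $C'$.** Mark each play of $e$ independently with probability $\theta c'(e)$, where $\theta=1/(384\,\ell^2\Gamma)$. Let $g_k(\chi)$ be the probability of at least $k$ marks in the true chain started at $\chi$, with $g_0\equiv1$. Conditioning on the first step,
$$0\le\mathcal Dg_k(\chi)\le\theta\,\mathbb E_\chi[c'\,g_{k-1}(X_1)],$$
where $c'$ is zero on calls and returns. Thus $T(g_1)\le\|\hat\lambda\|_1$. For $k\ge2$, (B1) gives
$$T(g_k)\le2\theta\sum_\omega w_\omega\langle q,(g_{k-1})_\omega\rangle.$$

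Write $g_{k-1}$ as the integral of the indicators of its level sets, and note that $q(\top)=0$. By (E.5), Lemma 5.1 and (E.3),
$$T(g_k)\le96\,\theta\ell\Gamma\int_0^1\min\{1,\hat T(g_{k-1})/t\}\,dt+O(\kappa\iota+N^{-1/2}).$$
The integral is at most $1/N+\ell\,\hat T(g_{k-1})$. By (E.4) and the choice of $\theta$,
$$T(g_k)\le\tfrac12T(g_{k-1})+O(\kappa\iota+N^{-1/2}).$$
Iterating to $k=\ell$ and using (E.3) and (E.4) gives $g_\ell(\chi_0)=O(\kappa\iota+N^{-1/2})$.

On an episode with $C'>\alpha=2\ell/\theta$, the number of marks has conditional mean above $2\ell\ge8$. By Chebyshev's inequality it is at least $\ell$ with probability at least $1/2$. Therefore
$$\mathbb P^{\hat\pi}(C'>\alpha)=O(\kappa\iota+N^{-1/2}). \tag{E.6}$$

**Step 4. The known model.** Here $\iota=0$, and $\hat\pi\in\Pi(\lambda)$ by Lemma 4.1. So $\mathbb E^{\hat\pi}C''=\rho_{c,B}(\lambda)$. Also $C'$ is at most the episode length, whose second moment is at most $2H^2$. By Cauchy–Schwarz and (E.6),
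$$\mathbb E^{\hat\pi}(C-\alpha B)_+\le\rho_{c,B}(\lambda)+B\cdot O(HN^{-1/4})\le\rho_{c,B}(\lambda)+\epsilon B.$$
Proposition 3.1 completes the proof. ∎

## F Proof of Theorem 5.4

By Markov's inequality, $n\|\hat\lambda\|_1\le4nH/\eta$ with probability at least $1-\eta/4$. On this event $N$ meets the requirement of Section 4, and $n\|\hat\lambda\|_1\le N$. We verify (E.1) and (E.2) with $\iota=\Theta(|\mathcal S||\mathcal A|\ell/n)$, each with failure probability at most $1/N$.

**Step 1. Condition (E.1).** Let $Q(v)=\langle\hat\lambda,\mathrm{Var}_Pv\rangle$. Fix $v$, a sign $\varsigma(e)$ for each pair, and $b\in(0,1]$. Along the observed transitions, $\xi_i=\varsigma(e_i)(v(s_i')-Pv(e_i))$ are martingale differences bounded by one.

Since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp\sum_i(b\xi_i-b^2\mathrm{Var}_{P(\cdot|e_i)}v)$ is a supermartingale. With probability at least $1-e^{-t}$,
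$$\frac1n\sum_i\xi_i\le bQ(v)+\frac t{bn}.$$
Take a union bound over all signs, all $v$ on the grid of mesh $1/N$, and dyadic $b\in[1/N,1]$. This needs $t=O(|\mathcal S||\mathcal A|\ell)$. Rounding $v$ to the grid changes $\mathrm{err}$ and $Q$ by $O(1/n)$. Optimizing $b$ gives, for all $v$,
$$\mathrm{err}(v)\le\sqrt{\iota_0Q(v)}+\iota_0,\qquad \iota_0=O(|\mathcal S||\mathcal A|\ell/n).$$
Finally, $Q(v)\le\hat Q(v)+\mathrm{err}(v^2)+2\,\mathrm{err}(v)$ and $Q(v^2)\le4Q(v)$. These imply $Q(v)\le2\hat Q(v)+22\iota_0$, and (E.1) follows.

**Step 2. Condition (E.2).** The bounds (2.1) are Bernstein's moment condition for the count of one pair. Bernstein's inequality and a union bound give, for some $t=O(\ell)$ and all $e$,
$$|\hat\lambda(e)-\lambda(e)|\le2\sqrt{\kappa\lambda(e)t/n}+\kappa t/n\le\lambda(e)/2+3\kappa t/n.$$
Summing the second bound proves (E.2). Summing the first gives $\|\hat\lambda-\lambda\|_1=O(H\sqrt\iota)$, as $\iota\le1$.

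**Step 3. Expected returns.** For a reward $r$ with values in $[0,1]$, let $f(\chi)$ be the true expected remaining reward divided by $H$. Then
$$T(f)=\langle\Lambda,\mathcal Df\rangle=\langle\hat\lambda,r\rangle/H=O(1).$$
By (E.3) and (E.4), $|\langle\lambda^{\hat\pi}-\hat\lambda,r\rangle|=O(H\sqrt\iota)$ for all such $r$. Together with Step 2, this gives $\|\lambda^{\hat\pi}-\lambda\|_1=O(H\sqrt\iota)$.

**Step 4. Overruns.** Let $f(\chi)=\mathbb E_\chi[1-e^{-C''/B'}]$ in the true chain. Then $0\le\mathcal Df(\chi)\le\mathbb E_\chi\min(c''/B',1)$, where the last expectation is over the first step. By (E.2),
$$T(f)\le2\rho_{c,B}(\lambda)/B'+\kappa\iota.$$
Since $\min(t,1)\le2(1-e^{-t})$, (E.3) and (E.4) yield
$$\mathbb E^{\hat\pi}\min(C'',B')\le8\rho_{c,B}(\lambda)+O(\kappa\iota)B'.$$
On the event $C'\le\alpha$ we have $(C-\alpha B)_+\le C''$. By (E.6), the complementary event has probability $O(\kappa\iota)$, because $N^{-1/2}\le1/n$.

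The assumption on $n$ makes the terms $O(\sqrt\iota)$ and $O(\kappa\iota)$ at most $\epsilon$. With Proposition 3.1, this proves (5.2) and (5.3). The total failure probability is at most $\eta/4+3/N\le\eta$. ∎

## G Proof of Proposition 5.5

**Part 1.** Draw $v^1,\dots,v^h$ uniformly from $\{\pm1\}^h$. For $a\in\{\pm1\}^h$, let $R_j(a)$ be the number of points visited by the integer walk with steps $v^j_ta_t$.

For fixed $a$, the average $\frac1h\sum_jR_j(a)$ has mean $O(\sqrt h)$. It changes by at most $2/h$ when one of the $h^2$ signs is flipped. By McDiarmid's inequality, it exceeds its mean by $2\sqrt h$ with probability at most $e^{-2h}$. So we can fix the $v^j$ such that $\sum_jR_j(a)=O(h^{3/2})$ for all $2^h$ sequences $a$.

Start uniformly in $\mathbb Z_h^h$. At time $t\le h$, action $a_t\in\{\pm1\}$ adds $a_tv^j_t$ to coordinate $j$, for every $j$. Let $\lambda$ be the occupancy of uniformly random actions. Let $C_{ji}$ count the plays at which coordinate $j$ equals $i$.

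Playing $\pm v^j$, with the sign chosen by one fair coin, has occupancy $\lambda$ and gives $C_{ji}=1$ for all $i$. Under any policy, however, $\sum_{j,i}C_{ji}=h^2$ and $\sum_{j,i}\min(C_{ji},\alpha)=O(\alpha h^{3/2})$. Hence some pair $(j,i)$ has
$$\mathbb E(C_{ji}-\alpha)_+\ge1-O(\alpha/\sqrt h).$$
So (5.1), with $B=1$ and $\epsilon=1/2$, forces $\alpha=\Omega(\sqrt h)$. The claim follows from $|\mathcal S|=h^{h+1}+1$.

**Part 2.** Start uniformly in $\mathcal S^\circ$, and let the state stay fixed until the geometric stopping time. The demonstrator draws one action and repeats it. An episode therefore reveals one sample from a distribution on pairs.

Group the actions at each state into couples, giving $d=|\mathcal S^\circ||\mathcal A|/2$ couples in all. Give the members of each couple masses $(1\pm20\epsilon)/(2d)$, in a uniformly random hidden order. Changing one order changes the law of the data by Kullback–Leibler divergence $O(n\epsilon^2/d)$.

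Suppose $n$ is at most a small multiple of $d/\epsilon^2$. By Pinsker's inequality, any guess of a given order is wrong with probability at least $0.4$. So at least $d/5$ guesses are wrong with probability at least $1/4$.

Apply this to the orders read from $\lambda^{\hat\pi}$. Each wrong order contributes at least $20\epsilon/(d(1-\gamma))$ to $\|\lambda^{\hat\pi}-\lambda\|_1$. The total is then at least $4\epsilon/(1-\gamma)>\epsilon H$. ∎
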